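\documentclass[aps,pra,onecolumn,nofootinbib]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{problem}{Problem}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\abs}[1]{\lvert #1\rvert}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Ot}{\widetilde{O}}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\tr}{\operatorname{tr}}

\begin{document}

\title{Compressed quantum random power method: eigenvectors at typical energies in subquadratic time with logarithmically many qubits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a quantum-classical hybrid algorithm that outputs all $N=2^n$ amplitudes of an eigenvector of an $n$-qubit Hamiltonian, using $O(n)$ qubits and no quantum random access memory. Let $H$ be any normalized sum of $\poly(n)$ Pauli strings, and let the target energy $E$ avoid an exceptional set of measure $1/\poly(n)$. If an eigenvalue lies within $N^{-1/2}/\poly(n)$ of $E$, the algorithm finds the eigenvector nearest to $E$, to accuracy $1/\poly(n)$, with $N^{5/4}\poly(n)$ gates and classical operations in total. Here eigenvalues whose distances to $E$ agree within a factor $1+1/\poly(n)$ are treated as degenerate. At cost $N^{4/3+o(1)}$, and with no need for a nearby eigenvalue, we reach exponentially small error and also solve linear systems in $H-E$. Lanczos iteration and polynomial filtering cost about $N^2$ when the level spacing is about $1/N$. For a ground state whose $i$-th excitation energy is at least $i/(N\poly(n))$ for every $i$, our two costs fall to $N^{7/6}\poly(n)$ and $N^{6/5+o(1)}$. The method stores each iterate as a short random sketch and removes the sketching noise with a spectral filter. The circuits are exponentially long in $n$ and are assumed to be noiseless.
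\end{abstract}
\maketitle

\section{Introduction}

Much of what is known about interacting quantum systems comes from computing eigenvectors explicitly. For a Hamiltonian on $n$ qubits, such a vector has $N=2^n$ entries, and one matrix-vector product costs about $N$ operations. The number of products is set by the spectrum. Lanczos iteration needs about $\Delta^{-1/2}$ of them for a ground state with gap $\Delta$. In the middle of the spectrum, where thermalization and localization are studied, levels are about $1/N$ apart and a polynomial filter needs degree about $N$. A single eigenvector then costs about $N^2=4^n$ operations. The methods used in practice are polynomial filtering \cite{polfed} and shift-and-invert iteration \cite{shiftinvert}.

A quantum computer applies a filter of degree $m$ with $m\poly(n)$ gates \cite{gslw}, and can use it to prepare ground states and excited states \cite{lintong,chiew}. The saving is lost in the readout, because tomography needs about $N$ preparations \cite{tomography}. The eigenvector algorithm of Chen, Gily\'en and de Wolf \cite{cgw} makes about $N/\Delta$ calls to a block encoding, which is again $N^2$ at spacing $1/N$. It also keeps its iterate in quantum random access memory (QRAM), a resource whose cost is disputed \cite{qram}.

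Ko, Park and Choi \cite{kpc} proposed a different division of labor. In their quantum random power method, a processor with about $n$ qubits estimates entries of a filter $p(H)$, and a classical computer uses them in a randomized iteration. Their iteration bound is proportional to $Ns^2$, where $s$ is the sparsity of $p(H)$. A filter of exponentially large degree has no reason to be sparse. The question behind their proposal therefore remains: can a quantum processor about as large as the physical system reduce the total cost of computing an eigenvector?

In this paper, we lower the best known exponent from $2$ to $5/4$ at typical energies in the bulk of the spectrum, for inverse-polynomial accuracy. The starting observation is that tomography with far too few samples still gives an unbiased estimate, whose error is spread over all directions. A filter of modest degree removes nearly all of that error. We use this twice: to specify the eigenvector to the processor with about $N^{1/2}$ numbers, and to read it out with about $N^{3/4}$ numbers.

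\section*{Contribution}
Our bounds depend on a parameter $\tau$. An energy is \emph{$\tau$-regular} if its $i$-th nearest eigenvalue is at distance at least $i/\tau$ for every $i$. In this list, $H$ is a normalized sum of $\poly(n)$ Pauli strings, $\tau\le\poly(N)$, and factors $\poly(n)$ are omitted.
\begin{itemize}
\item At a $\tau$-regular energy within $\tau^{-1/2}$ of the spectrum, we compute the nearest eigenvector, in the sense of Problem~\ref{prob}, to accuracy $1/\poly(n)$ at cost $\tau+N^{1/2}\tau^{3/4}$. For a ground state satisfying the analogous regularity condition, the cost is $\tau+N^{2/3}\tau^{1/2}$ (Theorem~\ref{thm:main}). We use $O(n)$ qubits. We need no QRAM, no guiding state, and no sparsity of the filter or of the eigenvector.
\item At any $\tau$-regular energy, we obtain eigenvectors and solutions of linear systems with exponentially small error at cost $(\tau+(N\tau)^{2/3})N^{o(1)}$ (Theorem~\ref{thm:high}).
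\item For \emph{every} Hamiltonian, all energies outside a set of measure $\delta$ are $(4N/\delta)$-regular (Lemma~\ref{lem:regular}). This gives the exponents $5/4$ and $4/3$ (Corollary~\ref{cor:pauli}).
\end{itemize}

\section*{Comparison to existing algorithms}

Table~\ref{tab} compares total costs. We know of no published algorithm, classical or quantum, that outputs a mid-spectrum eigenvector of a general sum of $\poly(n)$ Pauli strings in time $N^{2-\Omega(1)}$.

\begin{table}[htbp]
\begin{tabular}{|l|c|c|c|}
\hline
Method & Interior eigenvector & Ground state & Quantum memory\\ \hline
Lanczos, polynomial filtering & $N^2$ & $N\Delta^{-1/2}$ & none\\ \hline
Chen, Gily\'en and de Wolf \cite{cgw} & $N^2$ & $N\Delta^{-1}$ & QRAM of size $N$\\ \hline
Theorem~\ref{thm:main}, error $1/\poly(n)$ & $N^{5/4}$ & $N^{7/6}$ & $O(n)$ qubits\\ \hline
Theorem~\ref{thm:high}, error $2^{-\poly(n)}$ & $N^{4/3+o(1)}$ & $N^{6/5+o(1)}$ & $O(n)$ qubits\\ \hline
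\end{tabular}
\caption{Cost of outputting the full vector when $\tau=N\poly(n)$, up to factors $\poly(n)$. The interior column assumes level spacing about $1/N$ near the target energy. The ground-state gap $\Delta$ can be as small as $1/\tau$.}
\label{tab}
\end{table}

The degree of a classical filter cannot be reduced in general, even for a well-spread spectrum. If $\lambda_i=\cos((i-\frac12)\pi/N)$, discrete orthogonality gives $\abs{q(\lambda_j)}^2\le\frac{2m+1}{N}\sum_i\abs{q(\lambda_i)}^2$ for every polynomial $q$ of degree $m<N$. From a start with equal weights, constant fidelity then needs $m=\Omega(N)$. Worst-case lower bounds for general matrix-vector algorithms appear in \cite{bhsw,dem}. We prove no classical lower bound for explicitly given Hamiltonians.

Our method draws on several earlier ideas. Unbiased compression of the iterate underlies FCIQMC \cite{fciqmc} and fast randomized iteration \cite{fri}. Those methods, like the truncated power method \cite{tpm}, benefit from compressibility in a fixed basis, whereas we use concentration in energy. The combination of a noisy power method \cite{hardtprice} with unbiased tomography is due to \cite{cgw}, and interference with a reference branch is standard \cite{kp,tomography}. Our sketch is a variant of the randomized Hadamard transform \cite{ailon}, with a size governed by stable rank as in \cite{cnw}. The nested amplification in Lemma~\ref{lem:block} follows the idea of variable-time amplitude amplification \cite{vtaa}. The recursion in Theorem~\ref{thm:high} has the form of a multigrid cycle \cite{brandt}.

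\section*{Organization}
Section~\ref{sec:prelim} states the problem and explains the exponent $5/4$. Section~\ref{sec:alg} gives the algorithm and its guarantees. Section~\ref{sec:circuit} describes the quantum circuit, and Section~\ref{sec:app} specializes to sums of Pauli strings. The proofs are collected in the appendices.

\section{Preliminaries}\label{sec:prelim}

Let $N=2^n\ge4$, and let $H\in\mathbb C^{N\times N}$ be Hermitian with $\norm H\le1$ and eigenvalues $\lambda_1\le\dots\le\lambda_N$. We write $\norm\cdot$ for the Euclidean or operator norm and $(v,w)$ for the inner product. The letters $C$ and $c$ denote sufficiently large and sufficiently small absolute constants.

We assume two forms of access to $H$, with a common cost parameter $h$. First, a product $Hv$ takes at most $hN$ classical operations. Second, we are given a block encoding of $H$. This is a circuit of at most $h$ gates on $n+n_{\rm a}\le h$ qubits whose block with all ancillas in state $0$ equals $H$.

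The \emph{cost} of an algorithm is its total number of classical operations, one- and two-qubit gates, and measurements, summed over all circuit runs. It includes the work of writing down the circuits. Classical arithmetic, elementary functions and Gaussian sampling have unit cost. Gates are noiseless, and there is no QRAM.

\begin{problem}[Eigenvector nearest to a target energy]\label{prob}
Given $E\in[-1,1]$ and $\epsilon,\theta\in(0,1]$, let $d(E)=\min_i\abs{\lambda_i-E}$. Let $P$ project onto the eigenvectors with $\abs{\lambda_i-E}\le(1+\theta)d(E)$. Output all $N$ entries of a unit vector $x$ with $\norm{(I-P)x}\le\epsilon$.
\end{problem}
If only one distinct eigenvalue lies in this window, then $x$ has fidelity at least $\sqrt{1-\epsilon^2}$ with an exact eigenvector. The \emph{ground-state problem} is the same task with $P$ the projector onto the ground space.

\begin{definition}
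An energy $E$ is $\tau$-regular if, for every $i$, the $i$-th nearest eigenvalue (counted with multiplicity) is at distance at least $i/\tau$ from $E$. The ground state is $\tau$-regular if $\lambda_{i+1}-\lambda_1\ge i/\tau$ for $1\le i<N$.
\end{definition}
Our algorithms take $\tau$ as input. The next lemma supplies a value that requires no knowledge of the spectrum. It is the Hardy--Littlewood maximal inequality for the eigenvalue counting measure.

\begin{lemma}\label{lem:regular}
For every $H$ and $\tau>0$, the energies that are not $\tau$-regular form a set of Lebesgue measure at most $4N/\tau$.
\end{lemma}

\subsection{Resolvent filtering}

We work with $A=(H-E)/3$ for $\abs E\le2$. Both forms of access carry over to $A$ with constant overhead. After multiplying $\tau$ by a constant, our standing assumption on the eigenvalues $\alpha_i$ of $A$ is
\begin{equation}\label{eq:reg}
\abs{\alpha_1}\le\dots\le\abs{\alpha_N}\le1,\qquad \abs{\alpha_i}\ge i/\tau .
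\end{equation}
In particular $\tau\ge N$. Put $d=\abs{\alpha_1}\ge1/\tau$, and let $\psi$ be a unit eigenvector for $\alpha_1$. The filters of width $s>0$ are
\begin{equation}
R_s=s(s+iA)^{-1},\qquad K_s=R_s^\dagger R_s=\tfrac12(R_s+R_s^\dagger)=s^2(s^2+A^2)^{-1}.
\end{equation}
Throughout, $p\ge\max\{n,C\}$ is an integer precision parameter, and $\Ot$ hides factors polynomial in $p$.

\begin{lemma}\label{lem:filter}
\textup{(a)} $\tr K_s\le2\tau s$.
\textup{(b)} $R_s$ is within $2^{-p}$ of an explicit polynomial in $A$ of degree $O(p(1+1/s))$, whose Chebyshev coefficients have absolute sum at most $2$.
\textup{(c)} If $A\succeq0$ and $s\le1$, then $R_s$ is within $2^{-p}$ of an explicit polynomial in $A$ of degree $O(p/\sqrt s)$.
\end{lemma}
Lemmas~\ref{lem:regular} and~\ref{lem:filter} are proved in Appendix~\ref{app:basic}.

\subsection{Random power method with compressed iterates}

Here is an informal account for $\tau\approx N$, ignoring logarithms. Let $S$ be a random $k\times N$ matrix with $\Ex[S^\dagger S]=I$. The vector $S^\dagger S\psi$ equals $\psi$ plus noise of variance about $1/k$ in each direction. The filter $K_\sigma$ keeps only about $N\sigma$ directions. Hence
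\begin{equation}\label{eq:idea}
K_\sigma S^\dagger(S\psi)\approx\psi\qquad\text{if }k\gg N\sigma\text{ and }\sigma\gg d .
\end{equation}
So $k$ numbers determine $\psi$, and a filter of degree $N/k$ decodes them.

A quantum processor can load these numbers and decode them with about $k+N/k$ gates. This is smallest at $k=N^{1/2}$. Once a sketch of that size is known, a copy of $\psi$ costs $N^{1/2}$ gates. We obtain this sketch by starting from a tiny one and doubling its size, at cost $k(k+N/k)=O(N)$ for each doubling.

We then measure one larger sketch, of size $k'$, at cost $k'N^{1/2}$. The classical computer decodes it by \eqref{eq:idea} at cost $N\cdot N/k'$. The two costs balance at $k'=N^{3/4}$, where both equal $N^{5/4}$.

\section{Algorithm description}\label{sec:alg}

\subsection*{Compressed estimator}

\begin{definition}\label{def:sketch}
Let $k$ be a power of two and $\bar k=\min\{k,N\}$. Write an index in $[N]$ as a pair $(a,b)\in[\bar k]\times[N/\bar k]$. A \emph{sketch of size $k$} is the random $\bar k\times N$ matrix defined by
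\begin{equation}
(Sx)_a=\sum_b\xi_{ab}\,\bigl(W\operatorname{diag}(\zeta)\,x\bigr)_{ab}.
\end{equation}
Here $W$ is the unitary Walsh--Hadamard transform, and $\xi,\zeta$ are independent families of $2p$-wise independent uniform signs. The sketch is \emph{$\sigma$-good} if $k\ge\tau\sigma$ and
\begin{equation}\label{eq:good}
\norm{R_sS^\dagger}\le\Lambda\sqrt{s/\sigma}\quad\text{for all }s\ge\sigma,\qquad \Lambda:=Cp .
\end{equation}
A \emph{compressed vector at scale $\sigma$} is a pair $(S,y)$ with $S$ a $\sigma$-good sketch and $y\in\mathbb C^{\bar k}$. It \emph{represents} $x=K_\sigma S^\dagger y$.
\end{definition}

\begin{lemma}\label{lem:sketch}
For fixed $v,x\in\mathbb C^N$, a sketch of size $k$ has the following properties.
\begin{itemize}
\item[(a)] $\Ex[S^\dagger S]=I$ and $\Ex\abs{(v,(S^\dagger S-I)x)}^2\le6\norm v^2\norm x^2/k$.
\item[(b)] $\Ex\abs{(Sv)_a}^4\le9\norm v^4/\bar k^2$ for every $a$.
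\item[(c)] If $k\ge\tau\sigma$, then $S$ is $\sigma$-good with probability at least $1-2^{-p}$.
\item[(d)] The signs can be generated so that the isometry $V=(\bar k/N)^{1/2}S^\dagger$ has a circuit of $\Ot(1)$ gates on $O(n)$ qubits. Classically, $S$ and $S^\dagger$ can be applied in $\Ot(N)$ operations.
\end{itemize}
\end{lemma}

The basic operation applies a filter to a compressed vector and compresses the result again. It never forms the represented vector classically.

\begin{proposition}\label{prop:step}
Let $1/\tau\le\sigma\le\sigma'\le1$, $0<\eta\le1/100$, $p\ge C\log(\tau/\eta)$ and $M=\lceil C\Lambda^4\eta^{-3}\rceil$. There is a procedure $\mathrm{Step}(\sigma\to\sigma')$ whose input is a compressed vector $(S,y)$ at scale $\sigma$, of size $k$, representing $x$. Its output is a pair $(S',y')$ of size $k'\in[M\tau\sigma',2M\tau\sigma')$. With probability at least $1-\eta$, the output is a compressed vector at scale $\sigma'$, and the vector $x'$ that it represents satisfies
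\begin{equation}\label{eq:step}
\norm{x'-K_{\sigma'}x}\le\eta\norm y,\qquad
\abs{(\psi,x'-K_{\sigma'}x)}\le\frac{\eta\norm y}{\sqrt{\tau\sigma'}},\qquad
\bigl|\norm{y'}-\norm x\bigr|\le\eta\norm y .
\end{equation}
The procedure costs $\Ot(Mk'(k+h/\sigma))$ and uses $O(n+n_{\rm a}+\log(p\tau))$ qubits.
\end{proposition}
Lemma~\ref{lem:sketch} is proved in Appendix~\ref{app:sketch} and Proposition~\ref{prop:step} in Appendix~\ref{app:step}.

\subsection*{Algorithm}

We fix the parameters
\begin{equation}\label{eq:param}
\gamma=\frac{c\,\theta\epsilon^2}{\log^2\tau},\qquad
T=\Bigl\lceil\frac C\gamma\log\frac\tau\gamma\Bigr\rceil,\qquad
\eta=\frac{c\gamma^2}{T},\qquad
p=\Bigl\lceil C\log\frac\tau\eta\Bigr\rceil .
\end{equation}
The subroutine $\mathrm{Power}(\sigma)$ draws a sketch $S_1$ of size in $[100\tau\sigma/\gamma,200\tau\sigma/\gamma)$ and a standard complex Gaussian vector $y_1$. It applies $\mathrm{Step}(\sigma\to\sigma)$ repeatedly to obtain $(S_t,y_t)$ for $t\le T+2$. It returns $(S_T,y_T)$ and the ratio $\hat\mu=\norm{y_{T+2}}/\norm{y_{T+1}}$.

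The final scale is
\begin{equation}\label{eq:final}
\sigma_{\rm f}=\begin{cases}
\max\{2\tau^{-1/2},\,N^{1/2}\tau^{-3/4}\}&\text{in general},\\
\max\{2\tau^{-1/2},\,N^{2/3}\tau^{-1}\}&\text{if $A\succeq0$ is known}.
\end{cases}
\end{equation}
Since $\tau\ge N\ge4$, we have $\sigma_{\rm f}\le1$.

\medskip
\noindent\textbf{Algorithm 1} (Compressed quantum random power method).\\
\emph{Data:} $A$ satisfying \eqref{eq:reg} with $d\le\tau^{-1/2}$, and the numbers $\tau,\epsilon,\theta$.\\
\emph{Result:} a unit vector in $\mathbb C^N$.
\begin{enumerate}
\item Set $\sigma=\tau^{-1/2}$ and run $\mathrm{Power}(\sigma)$. While $\hat\mu>0.87$, halve $\sigma$ and run $\mathrm{Power}(\sigma)$ again. Keep the last pair $(S,y)$.
\item While $\sigma<\tau^{-1/2}$, update $(S,y)$ by $\mathrm{Step}(\sigma\to2\sigma)$ and double $\sigma$.
\item Update $(S,y)$ by $\mathrm{Step}(\tau^{-1/2}\to\sigma_{\rm f})$.
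\item Compute $K_{\sigma_{\rm f}}S^\dagger y$ classically, using Lemma~\ref{lem:filter}. Normalize and output it.
\end{enumerate}
Any run that exceeds the cost stated below is aborted and counted as a failure.

\section*{Rigorous guarantee}

In both theorems, the algorithms succeed with probability at least $2/3$ and use
$O\bigl(n+n_{\rm a}+\log\tau+\log\log\frac{4}{\epsilon\theta}\bigr)$ qubits. For ground states and linear systems, take $\theta=1$.

\begin{theorem}[Moderate accuracy]\label{thm:main}
\textup{(a)} If $E$ is $\tau$-regular and $d(E)\le\tau^{-1/2}$, then Problem~\ref{prob} can be solved at cost
\[
h\,\bigl(\tau+N^{1/2}\tau^{3/4}\bigr)\poly(\log\tau,1/\epsilon,1/\theta).
\]
\textup{(b)} If the ground state is $\tau$-regular, then the ground-state problem can be solved at cost
\[
h\,\bigl(\tau+N^{2/3}\tau^{1/2}\bigr)\poly(\log\tau,1/\epsilon).
\]
The ground energy need not be known.
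\end{theorem}

\begin{theorem}[High accuracy]\label{thm:high}
\textup{(a)} Let $E\in[-1,1]$ be $\tau$-regular. Given any $f\in\mathbb C^N$, one can output $(H-E)^{-1}f$ with relative Euclidean error $\epsilon$ at cost
\[
h\,\bigl(\tau+(N\tau)^{2/3}\bigr)\,2^{O(\sqrt{\log\tau})}\poly(\log(2/\epsilon)).
\]
Problem~\ref{prob} can be solved at $\poly(1/\theta)$ times this cost.

\textup{(b)} If the ground state is $\tau$-regular, then the ground-state problem can be solved at cost
\[
h\,\bigl(\tau+N^{4/5}\tau^{2/5}\bigr)\,2^{O(\sqrt{\log\tau})}\poly(\log(2/\epsilon)).
\]
\end{theorem}
The proofs are in Appendices~\ref{app:main} and~\ref{app:high}.

\subsection*{Convergence from a random start}

No guiding state is needed because the error in the direction $\psi$ in \eqref{eq:step} carries the extra factor $(\tau\sigma')^{-1/2}$. This factor matches the overlap of $\psi$ with a random vector in the filter window.

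\begin{lemma}\label{lem:power}
Let $d\le\sigma\le1$ and $\mu=\norm{K_\sigma}=\sigma^2/(\sigma^2+d^2)$. With probability at least $1-3\gamma$, $\mathrm{Power}(\sigma)$ returns a compressed vector $(S,y)$ at scale $\sigma$, representing some $x\ne0$, such that
\[
\norm{K_\sigma x}\ge(\mu-2\gamma)\norm x,\qquad \norm y\le4\norm x,\qquad \abs{\hat\mu-\mu}\le3\gamma .
\]
\end{lemma}
The proof is in Appendix~\ref{app:power}.

\section{Complexity of decoding a compressed vector}\label{sec:circuit}

The quantum part of $\mathrm{Step}$ must apply $R_\sigma S^\dagger$. This matrix has norm at most $\Lambda$, but $S^\dagger$ has norm $(N/\bar k)^{1/2}$. Ordinary amplitude amplification would therefore repeat both the loading of $y$ and the filter about $(N/\bar k)^{1/2}$ times.

We avoid both repetitions. We amplify the matrix itself, so that $y$ is loaded only once. We also narrow the filter in stages. By \eqref{eq:good}, narrowing it by a factor $\rho$ calls for amplification by only $\sqrt\rho$, while the earlier stage is $\rho$ times cheaper. The last stage then dominates.

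\begin{lemma}\label{lem:block}
Let $1/\tau\le\sigma\le1$, and let $S$ be $\sigma$-good. Then $R_\sigma S^\dagger/(2\Lambda)$ can be block encoded to error $2^{-p}$ with $\Ot(h/\sigma)$ gates on $O(n+n_{\rm a}+\log(p\tau))$ qubits. The circuit can be written down in $\Ot(h/\sigma)$ operations.
\end{lemma}
The proof is in Appendix~\ref{app:block}. The longest circuits in Algorithm 1 resolve the distance $d$ and have about $h/d$ gates. Unlike the method of \cite{kpc}, ours does not aim at short circuits.

\section{Application to sums of Pauli strings}\label{sec:app}

\begin{corollary}\label{cor:pauli}
Let $H$ be a real linear combination of $\poly(n)$ Pauli strings whose coefficients have absolute sum at most $1$. Let $\delta,\theta\in[1/\poly(n),1]$. For every $E\in[-1,1]$ outside a set of measure at most $\delta$, the following can be done with $O(n)$ qubits and success probability at least $2/3$.
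\begin{itemize}
\item[(a)] If $d(E)\le\frac12\sqrt\delta\,2^{-n/2}$ and $\epsilon\ge1/\poly(n)$, then Problem~\ref{prob} is solved at cost $2^{5n/4}\poly(n)$.
\item[(b)] If $\epsilon\ge2^{-\poly(n)}$, then Problem~\ref{prob} and any linear system in $H-E$ are solved to accuracy $\epsilon$ at cost $2^{4n/3+O(\sqrt n)}$.
\end{itemize}
\end{corollary}
\begin{proof}
A linear combination of unitaries \cite{cks} gives $h=\poly(n)$ and $n_{\rm a}=O(\log n)$. Take $\tau=4N/\delta$ in Lemma~\ref{lem:regular} and Theorems~\ref{thm:main} and~\ref{thm:high}.
\end{proof}

This covers the Ising, XXZ and Hubbard models considered in \cite{kpc}, on any graph and with any disorder. The condition in (a) holds throughout any interval where consecutive levels are at most $\sqrt\delta\,2^{-n/2}$ apart, which is far more than the mean spacing. Part (a) can be empty if the whole spectrum lies in a few very narrow clusters.

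For ground states, a gain is possible only if the gap is exponentially small in $n$, since otherwise Lanczos iteration is already nearly linear in the output size. With $\tau=N\poly(n)$, Theorem~\ref{thm:main}(b) improves the Lanczos bound once $\Delta\le N^{-1/3-\Omega(1)}$. For a square-root spectral edge, $\lambda_{i+1}-\lambda_1\asymp(i/N)^{2/3}$, the exponent falls from $4/3$ to $7/6$. For evenly spaced levels it falls from $3/2$ to $7/6$.

\section{Conclusion}

At typical energies, a noiseless processor with $O(n)$ qubits brings the cost of a mid-spectrum eigenvector below the $4^n$ of known classical methods, with all loading and readout counted. The processor resolves the fine structure of the spectrum, which involves few directions. The classical computer handles the remaining directions, for which a filter of much lower degree is enough.

Our results are asymptotic. We have not optimized the polynomial factors, which are large, and we report no numerical experiments. Several questions remain. Is $5/4$ the best exponent with $O(n)$ qubits? Can it be reached with exponentially small error? How much of the gain survives when the length of each circuit is limited?

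\appendix

\section{The proofs of Lemmas~\ref{lem:regular} and~\ref{lem:filter}}\label{app:basic}

\begin{proof}[Proof of Lemma~\ref{lem:regular}]
The irregular energies form an open set. Each is the center of an open interval of length $2i/\tau$ that contains at least $i$ eigenvalues, for some $i\ge1$. Cover any compact subset by finitely many such intervals, and pass to a minimal subcover. No point lies in three intervals of a minimal cover. The total length is therefore at most $(2/\tau)\cdot2N$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:filter}]
By \eqref{eq:reg}, $\tr K_s\le\int_0^\infty s^2(s^2+t^2/\tau^2)^{-1}dt=\pi\tau s/2$, which proves (a).

Let $\mathsf T_m$ be the Chebyshev polynomials. For $z=(w+w^{-1})/2$ with $\abs w>1$, and $x\in[-1,1]$, their generating function gives
\begin{equation}\label{eq:cheb}
\frac1{z-x}=\frac{2}{w-w^{-1}}\Bigl(1+2\sum_{m\ge1}w^{-m}\mathsf T_m(x)\Bigr).
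\end{equation}
For (b), write $s=\sinh u$ and take $w=ie^u$. Then $z=is$ and $R_s=is(z-A)^{-1}$. The coefficients have absolute sum $\tanh u\,\coth(u/2)=1+1/\cosh u\le2$. Those beyond degree $m$ contribute at most $2e^{-um}$, and $u\ge\min\{s,1\}/2$.

For (c), take $z=-1+2is$, so that $R_s=2is\,(z-(2A-I))^{-1}$. We have $\abs w+\abs w^{-1}=\abs{z-1}+\abs{z+1}\ge2+2s$, and hence $\abs w\ge1+\sqrt{2s}$. Also $\abs{w-w^{-1}}=2\abs{z^2-1}^{1/2}\ge4\sqrt s$. The terms beyond degree $m$ therefore contribute at most $2\abs w^{-m}$.
\end{proof}

\section{The proof of Lemma~\ref{lem:sketch}}\label{app:sketch}

If $k\ge N$, then $S$ is unitary and (a) and (c) are immediate. In those two parts we assume $k=\bar k$.

\emph{Parts (a) and (b).} Put $\tilde v=W\operatorname{diag}(\zeta)v$, and let $\tilde v_a$ be its block with first index $a$. Define $\tilde x$ in the same way. Four-wise independent signs satisfy $\Ex\abs{\sum_i\zeta_iu_i}^4\le3\norm u^4$. So each entry of $\tilde v$ has fourth moment at most $3\norm v^4/N^2$, and the triangle inequality in $L^2$ gives $\Ex\norm{\tilde v_a}^4\le3\norm v^4/\bar k^2$. The same fourth-moment bound for $\xi$ now gives (b). Next,
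\[
(v,(S^\dagger S-I)x)=\sum_a\sum_{b\ne b'}\xi_{ab}\xi_{ab'}\,\overline{\tilde v_{ab}}\,\tilde x_{ab'} .
\]
Over $\xi$, this has mean zero and second moment at most $2\sum_a\norm{\tilde v_a}^2\norm{\tilde x_a}^2$. Averaging over $\zeta$ and applying Cauchy--Schwarz gives (a).

\emph{Part (c).} We use the noncommutative Khintchine inequality \cite{buchholz}. For independent signs, fixed matrices $B_i$ and the Schatten norm $\norm\cdot_{2p}$, it states that
\[
\Bigl(\Ex\Bigl\|\sum_i\xi_iB_i\Bigr\|_{2p}^{2p}\Bigr)^{1/2p}\le\sqrt{2p}\,
\max\Bigl\{\Bigl\|\Bigl(\sum_iB_i^\dagger B_i\Bigr)^{1/2}\Bigr\|_{2p},\Bigl\|\Bigl(\sum_iB_iB_i^\dagger\Bigr)^{1/2}\Bigr\|_{2p}\Bigr\}.
\]
Fix an $N\times N$ matrix $X$. The quantity $\norm{SX}_{2p}^{2p}$ is a polynomial of degree $2p$ in each family of signs. We may therefore compute its mean as if all signs were independent.

Let $Y=W\operatorname{diag}(\zeta)X$, with rows $Y_{ab}$ and row blocks $Y_a$. Then $SX=\sum_{a,b}\xi_{ab}\,e_aY_{ab}$, where $e_a$ is a coordinate vector. The two terms in the maximum are $\norm X_{2p}$ and $(\sum_a\norm{Y_a}_F^{2p})^{1/2p}$. We have $\Ex\norm{Y_a}_F^2=\norm X_F^2/k$. The same inequality, applied to $Y_a$ viewed as a column vector, gives $(\Ex\norm{Y_a}_F^{2p})^{1/2p}\le\sqrt{2p/k}\,\norm X_F$. Since $N^{1/2p}\le\sqrt2$, Markov's inequality shows that
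\[
\norm{SX}=O(p)\bigl(\norm X+\norm X_F/\sqrt k\bigr)
\]
except with probability $4^{-p}$.

Take $X=R_s^\dagger$, for which $\norm X\le1$ and $\norm X_F^2\le2\tau s\le2ks/\sigma$. Apply a union bound over $s=\sigma,2\sigma,\dots,2^n\sigma$. The failure probability is at most $(n+1)4^{-p}\le2^{-p}$. Intermediate values of $s$ are covered because $\norm{R_sS^\dagger}^2=\norm{SK_sS^\dagger}$ increases with $s$. For $s\ge N\sigma$, use $\norm S\le\sqrt N$.

\emph{Part (d).} Let $g$ generate the multiplicative group of $\mathbb F_{2^{n+1}}$. It can be found once, by exhaustive search, in $\Ot(N)$ operations. For uniform $c_0,\dots,c_{2p-1}$ in this field, set
\[
\xi_i=\prod_{j=0}^{2p-1}(-1)^{\mathrm{Tr}(c_jg^{ij})},\qquad 0\le i<N,
\]
where $\mathrm{Tr}$ is the field trace. The points $g^i$ are distinct, so these signs are $2p$-wise independent. Generate $\zeta$ in the same way.

For each $j$, a circuit computes $g^{ij}$ in one $(n+1)$-qubit register, by $n$ multiplications by constants controlled on the bits of $i$. Each is an invertible $\mathbb F_2$-linear map and is done in place. The circuit applies the phase by $Z$ gates and then uncomputes. This implements the diagonal factors in $Vy=\operatorname{diag}(\zeta)W\operatorname{diag}(\xi)(y\otimes|{+}\cdots{+}\rangle)$. The classical bound follows from the fast Walsh--Hadamard transform. \qed

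\section{The proof of Lemma~\ref{lem:block}}\label{app:block}

We use two known constructions.
\begin{itemize}
\item[(i)] Let $q$ be a polynomial of degree $m$ whose Chebyshev coefficients have absolute sum at most $1$. Then $q(A)$ can be block encoded as a linear combination of quantum walk powers \cite{cks,qubitization}. This takes $O(hm)$ gates and $O(n_{\rm a}+\log(2m))$ ancillas, and no phase factors need to be computed.
\item[(ii)] Let $\Gamma>1$, and let a possibly rectangular matrix $Z$ with $\norm Z\le3/(4\Gamma)$ be block encoded. Then $\Gamma Z$ can be block encoded to error $\delta_0$ \cite[Theorem 30]{gslw}. This takes one more qubit and $O(\Gamma\log(\Gamma/\delta_0))$ uses of the encoding, its inverse and tests of its ancillas. The phases are computable in time polynomial in this number.
\end{itemize}

Put $\rho=p^3$, $s_j=\rho^j\sigma$, $\beta=\Lambda(\bar k/N)^{1/2}$ and
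\[
Y_j=\frac{R_{s_j}V}{2\beta\rho^{j/2}} .
\]
Then $Y_0=R_\sigma S^\dagger/(2\Lambda)$, and \eqref{eq:good} gives $\norm{Y_j}\le1/2$. Let $J\ge0$ be minimal with $\beta\rho^{J/2}\ge1$. Since $\bar k\ge N\sigma$, we have $\rho^J\le\rho N/\bar k\le\rho\min\{N,1/\sigma\}$.

The matrix $Y_J$ is $\frac12R_{s_J}V$ times a scalar at most $1$. We encode it by (i) and Lemma~\ref{lem:filter}(b). For $j<J$, we have the identity
\[
Y_j=\Gamma F_jY_{j+1},\qquad \Gamma=2\sqrt\rho,\qquad
F_j=\tfrac12R_{s_j}R_{s_{j+1}}^{-1}=\tfrac12\bigl(\rho^{-1}I+(1-\rho^{-1})R_{s_j}\bigr).
\]
We encode $F_j$ by (i), multiply it with the encoding of $Y_{j+1}$, and amplify by (ii). The exact product has norm at most $1/(2\Gamma)$.

Perform each operation to error $\delta_0=2^{-p}/(\rho N)$, so that $\log(1/\delta_0)=O(p)$. The errors obey $\mathrm{err}_j\le\Gamma(\mathrm{err}_{j+1}+\delta_0)+\delta_0$. Since $3\Gamma\le\rho$, we get $\mathrm{err}_j\le\rho^{J-j}\delta_0\le2^{-p}$. In particular the norm condition in (ii) holds at every level.

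Each level uses the previous one $O(p\sqrt\rho)\le\rho/2$ times, because $p\ge C$. The total gate count is therefore
\[
\sum_{j=0}^J(\rho/2)^{j+1}\,\Ot\bigl(h(1+1/s_j)\bigr)=\Ot\bigl(h(\rho^J+1/\sigma)\bigr)=\Ot(h/\sigma).
\]
All levels share one register for the ancillas of (i). Before the register is reused, a new flag qubit records whether it is nonzero. Each level thus adds $O(1)$ qubits, and $J\le n+1$. The coefficients in (i) are explicit and the phase sequences in (ii) have length $\poly(p)$, which gives the classical bound. \qed

\section{The proof of Proposition~\ref{prop:step}}\label{app:step}

\emph{The procedure.} Draw a fresh sketch $S'$ of size $k'$, with $\bar k'$ rows. If $y=0$, return $y'=0$. If $S'$ is $\sigma'$-good, then it is also $\sigma$-good, by monotonicity in $s$. Two uses of Lemma~\ref{lem:block} then encode
\[
\frac{(R_\sigma S'^\dagger)^\dagger(R_\sigma S^\dagger)}{4\Lambda^2}=\frac{S'K_\sigma S^\dagger}{4\Lambda^2}.
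\]
Prepare $y/\norm y$ with $O(k)$ gates \cite{sbm} and apply this encoding. The part of the state with all ancillas zero is $u=S'x/B$, where $B=4\Lambda^2\norm y$. Note that $\norm x\le\Lambda\norm y\le B$.

Choose $\omega\in\{1,i\}$ uniformly and put a control qubit in the state $|+\rangle$. On control $0$, run the circuit above. On control $1$, prepare $\omega$ times the uniform superposition over $[\bar k']$, with all ancillas zero. Measure the control in the basis $|\pm\rangle$ and everything else in the computational basis. The outcome with zero ancillas, index $a$ and sign $\pm$ has probability $\frac14\abs{u_a\pm\omega/\sqrt{\bar k'}}^2$. On that outcome record $\hat u=\pm2\omega\sqrt{\bar k'}\,e_a$. On all other outcomes record $\hat u=0$. Direct summation gives, for any $w$,
\begin{equation}\label{eq:shot}
\Ex\hat u=u,\qquad
\Ex\abs{(w,\hat u)}^2=2\sum_a\abs{w_a}^2\bigl(\bar k'\abs{u_a}^2+1\bigr),\qquad
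\norm{\hat u}^2\le4\bar k' .
\end{equation}
Let $y'$ be $B$ times the average of $m=Mk'$ independent records. The cost and the qubit count follow from Lemma~\ref{lem:block}.

\emph{The error.} Consider the ideal experiment in which the encodings are exact, and in which $y'=S'x$ whenever $S'$ is not $\sigma'$-good. It can be coupled with the real experiment so that the two agree, and $S'$ is $\sigma'$-good, except with probability $O(m2^{-p})\le\eta/2$.

In the ideal experiment, $e=y'-S'x$ has mean zero given $S'$. For a unit vector $v$, equation \eqref{eq:shot}, Lemma~\ref{lem:sketch}(a,b) and Cauchy--Schwarz give
\[
\Ex\abs{(S'v,e)}^2\le\frac2m\,\Ex\sum_a\abs{(S'v)_a}^2\bigl(\bar k'\abs{(S'x)_a}^2+B^2\bigr)\le\frac2m\bigl(9\norm x^2+B^2\bigr).
\]
Let $z=S'^\dagger y'-x=(S'^\dagger S'-I)x+S'^\dagger e$. The two terms are uncorrelated, so Lemma~\ref{lem:sketch}(a) gives
\begin{equation}\label{eq:iso}
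\Ex\abs{(v,z)}^2\le26B^2/k'\qquad\text{for every unit vector }v.
\end{equation}
Now $x'-K_{\sigma'}x=K_{\sigma'}z$. Apply \eqref{eq:iso} to the eigenvectors of $A$ and use Lemma~\ref{lem:filter}(a) to get
\[
\Ex\norm{K_{\sigma'}z}^2\le\frac{52B^2}{M},\qquad
\Ex\abs{(\psi,K_{\sigma'}z)}^2\le\frac{26B^2}{M\tau\sigma'} .
\]
Also $\Ex\norm e^2\le4B^2/M$. Lemma~\ref{lem:sketch}(a) with $v=x$ gives $\Ex(\norm{S'x}-\norm x)^2\le6\norm x^2/k'\le6B^2/M$. Since $B^2/M\le16\eta^3\norm y^2/C$, Markov's inequality yields all of \eqref{eq:step} except with probability $\eta/2$. \qed

\section{The proof of Lemma~\ref{lem:power}}\label{app:power}

Write $K=K_\sigma$, $x_t=KS_t^\dagger y_t$ and $\nu_t=\max\{\norm{x_t},\norm{y_t}/4\}$. Note that $\frac12\le\mu\le1$ and $\tau\sigma\ge1$.

\emph{The start.} By Lemma~\ref{lem:sketch}(a), $\norm{S_1\psi}^2\ge1/2$ except with probability $\gamma/4$. Given this, the Gaussian variable $(S_1\psi,y_1)$ has squared modulus at least $\gamma/2$, except with probability $\gamma$. Also $\Ex\nu_1^2\le\tr K^2+\Ex\norm{y_1}^2/16\le16\tau\sigma/\gamma$. Hence, with probability at least $1-3\gamma$, the sketch $S_1$ is $\sigma$-good, all $T+1$ steps succeed, and
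\[
\abs{(\psi,x_1)}\ge\sqrt\gamma/3,\qquad \nu_1\le4\sqrt{\tau\sigma}/\gamma .
\]
We work on this event. By \eqref{eq:step},
\begin{equation}\label{eq:rec}
\norm{x_{t+1}-Kx_t}\le4\eta\nu_t,\qquad \bigl|\norm{y_{t+1}}-\norm{x_t}\bigr|\le4\eta\nu_t .
\end{equation}

\emph{The overlap survives.} From \eqref{eq:rec} we get $\nu_{t+1}\le(\mu+4\eta)\nu_t$, and so $\nu_t\le2\mu^{t-1}\nu_1$. The middle bound in \eqref{eq:step} then gives $\abs{(\psi,x_{t+1})-\mu(\psi,x_t)}\le64\eta\mu^t/\gamma$. Summing these errors,
\[
\nu_T\ge\abs{(\psi,x_T)}\ge\mu^{T-1}\bigl(\sqrt\gamma/3-64\eta T/\gamma\bigr)\ge\mu^{T-1}\sqrt\gamma/4 .
\]
By the choice of $T$, this implies $\nu_T\ge(\mu-\gamma)^{T-1}\nu_1$. So some $t_0<T$ has $\nu_{t_0+1}\ge(\mu-\gamma)\nu_{t_0}$. Since $\norm{y_{t_0+1}}/4\le(\frac14+\eta)\nu_{t_0}$, we must have $\nu_{t_0+1}=\norm{x_{t_0+1}}$. Put $r_t=\norm{Kx_t}/\nu_t\le\mu$. Then \eqref{eq:rec} gives $r_{t_0}\ge\mu-\gamma-4\eta$.

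\emph{The ratio stays large.} Suppose $r_t\ge0.4$. Then $\norm{x_{t+1}}\ge(r_t-4\eta)\nu_t\ge\norm{y_{t+1}}/4$, so $\nu_{t+1}=\norm{x_{t+1}}\le(r_t+4\eta)\nu_t$. By Cauchy--Schwarz, $\norm{K^2x_t}\ge\norm{Kx_t}^2/\norm{x_t}\ge r_t^2\nu_t$. Therefore
\[
r_{t+1}\ge\frac{r_t^2-4\eta}{r_t+4\eta}\ge r_t-14\eta .
\]
By induction, $r_t\ge\mu-2\gamma$ and $\nu_t=\norm{x_t}$ for $t_0<t\le T+1$. The case $t=T$ gives the first two claims. Finally, \eqref{eq:rec} at $t=T$ and $t=T+1$ gives $\hat\mu=r_T+O(\eta)$, which is the third. \qed

\section{The proof of Theorem~\ref{thm:main}}\label{app:main}

\subsection*{Part (a)}
After replacing $\tau$ by $3\tau$, the matrix $A$ satisfies \eqref{eq:reg} and $d\le\tau^{-1/2}$. We run Algorithm 1. Until a subroutine fails, the argument below bounds the number of calls by $O(\log\tau)$. The total failure probability is therefore $O(\gamma\log\tau)$, and we assume that no call fails.

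\emph{Line 1.} We have $d^2/\sigma^2=1/\mu-1$ and $\abs{\hat\mu-\mu}\le0.03$. If $\hat\mu>0.87$, then $d\le\sigma/2$, so the hypothesis of Lemma~\ref{lem:power} survives the halving. Otherwise $d\ge\sigma/3$. Since $d\ge1/\tau$, the loop stops after $O(\log\tau)$ rounds with
\begin{equation}\label{eq:locate}
\sigma/4\le d\le\sigma .
\end{equation}
Fix this $\sigma$, and let $x^{(0)}$ be the vector represented at this point. Let $Q=I-P$. On $[\sigma/4,2\sigma]$, the function $\sigma^2/(\sigma^2+t^2)$ has derivative at most $-0.16/\sigma$. Hence $\norm{K_\sigma Q}\le\mu-\theta/25$, and
\[
(\mu-2\gamma)^2\norm{x^{(0)}}^2\le\norm{K_\sigma x^{(0)}}^2\le\mu^2\norm{x^{(0)}}^2-\frac{\mu\theta}{25}\norm{Qx^{(0)}}^2 .
\]
It follows that $\norm{Qx^{(0)}}\le10\sqrt{\gamma/\theta}\,\norm{x^{(0)}}$.

\emph{Lines 2--4.} These lines pass through scales $\sigma_1,\dots,\sigma_J=\sigma_{\rm f}$, with $\sigma_j\ge2^j\sigma$ and $J=O(\log\tau)$. The quantity $\max\{\norm x,\norm y/4\}$ starts at $\norm{x^{(0)}}$ and grows by at most a factor $1+4\eta$ per step. Put $\Phi=\prod_jK_{\sigma_j}$. By \eqref{eq:step}, the vector $\hat x$ computed in line 4 satisfies, before normalization,
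\[
\norm{\hat x-\Phi x^{(0)}}\le\bigl(8\eta J+8\sqrt N\,2^{-p}\bigr)\norm{x^{(0)}}\le\gamma\norm{x^{(0)}} .
\]
We have $\norm\Phi\le1$. On the range of $P$, the eigenvalues of $A$ have modulus at most $2\sigma$, so those of $\Phi$ are at least $\prod_{j\ge1}(1+4^{1-j})^{-1}\ge e^{-4/3}>1/4$. Thus
\[
\norm{Q\hat x}\le\norm{Qx^{(0)}}+\gamma\norm{x^{(0)}},\qquad
\norm{P\hat x}\ge\tfrac14\norm{Px^{(0)}}-\gamma\norm{x^{(0)}} .
\]
By \eqref{eq:param}, $\norm{Q\hat x}\le\epsilon\norm{\hat x}$.

\emph{Cost.} We omit factors polynomial in $\log\tau$, $1/\epsilon$ and $1/\theta$, which include $T$, $M$ and $p$. A step in lines 1--2 at scale $s\le\tau^{-1/2}$ costs $\tau s(\tau s+h/s)=O(h\tau)$. Line 3 costs $h\tau^{3/2}\sigma_{\rm f}$. Line 4 costs $hN/\sigma_{\rm f}$ by the Chebyshev recurrence, or $hN/\sqrt{\sigma_{\rm f}}$ if $A\succeq0$. With \eqref{eq:final}, the totals are $h(\tau+N^{1/2}\tau^{3/4})$ and $h(\tau+N^{2/3}\tau^{1/2})$, respectively.

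\subsection*{Part (b)}
It remains to find an energy just below $\lambda_1$. We first show that, for any $A$ satisfying \eqref{eq:reg}, a value $\sigma$ obeying \eqref{eq:locate} can be found at cost $h\tau\poly(\log\tau,1/\epsilon)$.

Run the halving loop of line 1 from $\sigma=1$. While $\sigma>\tau^{-1/2}$, obtain $\hat\mu$ from \cite[Theorem 8]{lintong} instead of $\mathrm{Power}$. That theorem estimates the least eigenvalue of a block-encoded Hermitian matrix, given a state of overlap at least $g$ with a corresponding eigenvector. For constant precision and failure probability $\gamma$, it makes $g^{-1}\poly(\log(1/(g\gamma)))$ uses of the encoding and of the state preparation. Its qubit count is linear in that of the encoding and in $\log(1/g)$.

We apply it to $-\frac12q(A)\otimes I$, where $q$ is the real part of the polynomial in Lemma~\ref{lem:filter}(b), so that $\norm{q(A)-K_\sigma}\le2^{-p}$. The maximally entangled state gives $g=N^{-1/2}$. We obtain $\abs{\hat\mu-\mu}\le0.03$ at cost $\Ot(h\sqrt N/\sigma)=\Ot(h\tau)$.

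Now let the ground state be $\tau$-regular, which forces $\tau\ge1$. Use $64\tau$ as the regularity parameter for $A$. Start from $E=-2$ and find $\sigma$ as above. If $\sigma\le1/(8\tau)$, stop. Otherwise increase $E$ by $3\sigma/8$ and repeat.

Each increase lowers $d$ by $\sigma/8\in[d/8,d/2]$. So $A\succeq0$ and $d\ge1/(64\tau)$ throughout, and there are $O(\log\tau)$ rounds. Condition \eqref{eq:reg} holds in every round, because
\[
\alpha_i=d+\frac{\lambda_i-\lambda_1}{3}\ge\frac1{64\tau}+\frac{i-1}{3\tau}\ge\frac{i}{64\tau}.
\]
At the end, $d\le1/(8\tau)\le(64\tau)^{-1/2}$ and $\alpha_2\ge d+1/(3\tau)>2d$. For $\theta=1$, the projector $P$ is then the ground-state projector, and Algorithm 1 applies with $A\succeq0$. The total failure probability is $O(\gamma\log^2(64\tau))\le1/10$. \qed

\section{The proof of Theorem~\ref{thm:high}}\label{app:high}

Let $A$ satisfy \eqref{eq:reg}. Put $L=\lceil\sqrt{\log_2\tau}\rceil$ and $\kappa=2^L$. Choose geometrically spaced scales $1/\tau=\sigma_0\le\dots\le\sigma_L\le1$, with
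\[
\sigma_L=(N/\tau^2)^{1/3}\ \text{ in general},\qquad \sigma_L=(N/\tau^2)^{2/5}\ \text{ if }A\succeq0 .
\]
Consecutive ratios are at most $\kappa$. Let $G_j=(A^2+\sigma_j^2)^{-1}$. We construct routines $\mathrm{Solve}_j$ that map any $r\in\mathbb C^N$ to $G_jr$ with relative error $\delta_0=c\kappa^{-4}$. We use a parameter $\eta\le\delta_0$, fixed below, with $p$ and $M$ as in Proposition~\ref{prop:step}.

The routine $\mathrm{Solve}_L$ is classical. It applies the polynomial of Lemma~\ref{lem:filter}. This gives the required relative error because $\norm{G_Lr}\ge\norm r/2$.

\emph{One correction.} For $j<L$, abbreviate $\sigma=\sigma_j$, $\sigma'=\sigma_{j+1}$, $G=G_j$, $G'=G_{j+1}$ and $\chi=\sigma'^2-\sigma^2$. The resolvent identity $G=G'+\chi G'G$ gives
\begin{equation}\label{eq:res}
G=(I+\chi G)G',\qquad I+\chi G=I+\chi G'+\chi^2G'G,\qquad \norm{I+\chi G}\le\kappa^2 .
\end{equation}
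Given $r$, perform the following operations.
\begin{enumerate}
\item Compute $w=\mathrm{Solve}_{j+1}(r)$.
\item Draw a sketch $S$ of size in $[M\tau\sigma',2M\tau\sigma')$, and compute $y=Sw$ classically.
\item Obtain $(S',y')$ from $(S,y)$ by $\mathrm{Step}(\sigma\to\sigma')$.
\item Return $\hat v=w+\mathrm{Solve}_{j+1}\bigl(\chi w+\chi^2\sigma^{-2}S'^\dagger y'\bigr)$.
\end{enumerate}
By Lemmas~\ref{lem:filter}(a) and~\ref{lem:sketch}(a), $\Ex\norm{K_\sigma(S^\dagger S-I)w}^2\le12\norm w^2/M$. So, except with probability $\eta$, the sketch $S$ is $\sigma$-good, $\norm y\le2\norm w$, and $\norm{K_\sigma S^\dagger y-K_\sigma w}\le\eta\norm w$. Except with a further probability $\eta$, \eqref{eq:step} then gives
\[
\norm{K_{\sigma'}S'^\dagger y'-K_{\sigma'}K_\sigma w}\le3\eta\norm w .
\]
Multiply this by $\chi^2/(\sigma\sigma')^2\le\kappa^2$ and use \eqref{eq:res}. The exact value of the solve in operation 4 is within $3\kappa^2\eta\norm w$ of $\chi Gw$. It has norm $O(\kappa^2\norm w)$, so the inexact solve adds an error $O(\kappa^2\delta_0\norm w)$. Also $\norm{w-G'r}\le\delta_0\norm{G'r}$ and $\norm{G'r}\le\norm{Gr}$. By \eqref{eq:res} again,
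\[
\norm{\hat v-Gr}=O(\kappa^2\delta_0)\norm{Gr}\le\sqrt{\delta_0}\,\norm{Gr}.
\]
The routine $\mathrm{Solve}_j$ applies this correction to $r$, applies it again to the residual $r-(A^2+\sigma^2)\hat v$, and adds the results. Its relative error is at most $\delta_0$, and it calls $\mathrm{Solve}_{j+1}$ four times.

\emph{Linear systems.} Since $d\ge\sigma_0$, we have $\norm{I-G_0A^2}\le1/2$. The update $v\leftarrow v+\mathrm{Solve}_0(Af-A^2v)$ therefore shrinks $\norm{v-A^{-1}f}$ by a factor at most $1/2+\delta_0\le3/4$. Starting from $v=0$, we need $O(\log(2/\epsilon))$ updates.

\emph{Eigenvectors.} Let $v_0$ be a standard complex Gaussian vector. With probability at least $0.9$, we have $\abs{(\psi,v_0)}\ge1/5$ and $\norm{v_0}\le5\sqrt N$. The matrix $F=dA^{-1}$ satisfies $\norm F=1$, $F\psi=\pm\psi$ and $\norm{F(I-P)}\le(1+\theta)^{-1}$. Apply the linear solver $t=\lceil C\theta^{-1}\log(N/\epsilon)\rceil$ times, each time with relative error $\epsilon'=c\epsilon/(t\sqrt N)$. Up to the scalar $d^t$, the result is within $2t\epsilon'\norm{v_0}$ of $F^tv_0$. Since $\norm{F^tv_0}\ge1/5$ and $\norm{(I-P)F^tv_0}\le5\sqrt N(1+\theta)^{-t}$, the normalized result solves Problem~\ref{prob}.

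\emph{Cost.} The total number of corrections is at most $D=4^L\poly(\log\tau,\log(2/\epsilon),1/\theta)$. Taking $\eta=\min\{\delta_0,1/(100D)\}$ makes them all succeed with probability at least $0.98$. Up to factors polynomial in $D$ and $\kappa$, the total cost is
\[
h\bigl(\tau+\tau^2\sigma_L^2+N/\sigma_L\bigr),
\]
with $N/\sqrt{\sigma_L}$ in place of $N/\sigma_L$ if $A\succeq0$. Our choices of $\sigma_L$ give $h(\tau+(N\tau)^{2/3})$ and $h(\tau+N^{4/5}\tau^{2/5})$. The first bound proves (a).

For (b), first find $E$ as in Appendix~\ref{app:main}, taking $\epsilon=\theta=1$ in \eqref{eq:param}. This costs $h\tau\poly(\log\tau)$ and fails with probability at most $1/10$. Then apply the eigenvector routine with $A\succeq0$ and $\theta=1$. \qed

\end{document}
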